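# Exponential Gains for Nonrigid Registration: Unrolled Optimization and a Threshold at the Natural Image Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Buchanan, Yan, Haber and Wright proposed to obtain invariance to deformations by unrolling an optimizer, since sampling the deformations has a cost exponential in their dimension. Their guarantee covers labelled spikes under affine maps. We prove an exponential gain for textured motifs in clutter and an infinite-dimensional class of deformations.

For Gaussian textures with power spectrum $|\xi|^{-2-2H}$, a network of about $\log_2\Delta$ layers recovers every displacement field of size at most $\Delta$ whose Lipschitz constant is below a threshold. Up to powers of $\log\log\Delta$, the threshold is $1$ for $0<H<1$, $(\log\Delta)^{-1/2}$ at the natural image exponent $H=0$, and $\Delta^H$ for $-1<H<0$. Above it, a deformation can move the motif far away while leaving the coarse levels of the image pyramid exactly unchanged. Replacing average pooling by log-sum-exp pooling removes this obstruction for every $H\le0$.

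Consequently, $n^{o(1)}$ runs of a network register an $n\times n$ motif under any smooth deformation of bounded distortion composed with a small Lipschitz one. Sampling needs $\exp(n^{2-o(1)})$ candidates for the same task.

## 1 Introduction

A detector for a deformable object must account for every pose the object can take. If the poses form a $d$-dimensional family and the detector enumerates them, its cost is exponential in $d$. Buchanan, Yan, Haber and Wright [BYHW22] proposed to search the family by descent on a smoothed matching cost, and to unroll the search into a network. For a textured motif in clutter and $d\le6$, they measured savings of several orders of magnitude. Their theorem treats labelled spikes under an affine map without clutter, and they list textured motifs in clutter as an open problem.

An exponential gain is a statement about large $d$, where there are two reasons for doubt. Exact elastic matching is NP-complete [KU03]. Moreover, smoothing helps only if the smoothed scene moves with the object, and a high-dimensional deformation can alter the smoothed scene by acting on fine texture. We therefore study the following question.

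> **For which textures, and for how large a class of deformations, does a short unrolled optimizer find the true pose?**

We answer it for Gaussian textures with power spectrum $|\xi|^{-2-2H}$. Natural images have $H\approx0$ [Fie87, RB94]. The displacement field is any $\varepsilon$-Lipschitz function bounded by $\Delta$, and both it and the clutter may be chosen after seeing the texture. The table gives the admissible $\varepsilon$, up to powers of $\log\log\Delta$.

| Texture | Average pooling | Log-sum-exp pooling |
|---|---|---|
| $0<H<1$ | $1$ | not needed |
| $H=0$ | $(\log\Delta)^{-1/2}$, sharp | $1$ |
| $-1<H<0$ | $\Delta^H$, sharp | $1$ |

Natural images thus sit at the exponent where linear smoothing begins to fail, and a pointwise exponential before the smoothing repairs the failure. The dimension of the deformation family enters neither the depth nor the cost of the network.

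Section 2 reviews earlier work, Section 3 defines the network, Section 4 states the guarantees, and Section 5 discusses their limits. The appendices contain the proofs.

## 2 Related Work

**Guarantees for multiscale registration.** Our layer is a Lucas–Kanade step [LK81] with derivatives taken on the motif [BM04], arranged from coarse to fine [BAHH92]. Our nondegeneracy condition is a multiscale form of the criterion in [ST94].

The closest analysis is that of Lefébure and Cohen [LC01]. They treat translations and give sufficient conditions for convergence for more general motions, under a local rigidity hypothesis. Vural and Frossard [VF13, VF14] analyze translations and finite-dimensional transformation manifolds, and [MZM12] adapts the smoothing to a parametric family. Tian and Narasimhan [TN12, TN15] prove global guarantees for nonrigid deformations. They assume bounds relating image distance to parameter distance, and their sample bounds contain a term exponential in the dimension.

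To our knowledge, no earlier result determines the size of the basin from the statistics of the texture, uniformly over Lipschitz deformations.

**Stability to deformations.** Mallat [Mal12] bounds the commutators of wavelet transforms with deformations, and Nicola and Trapasso [NT22] identify Lipschitz regularity as critical for the stability of scattering. These results concern the continuity of a representation, whereas we must recover the deformation. Adversarial deformations of classifier inputs are studied empirically in [XZL+18, AAG19]. Theorem 4.2 gives an exact attack of this kind on image pyramids. At $H=0$ its mechanism is that of the Ajtai–Komlós–Tusnády matching bound [AKT84], and we use Lipschitz truncation as in the proof of that bound in [AST19].

**Nonlinear scale spaces.** Log-sum-exp smoothing appears in [FMN99] as an interpolation between linear and morphological scale spaces. Our contribution is its effect on the basin of attraction. The analysis uses the second-moment argument for Gaussian multiplicative chaos [Kah85] and the freezing phenomenon of the random energy model [Der81].

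## 3 Architecture Primitives: Pooling and Unrolling

**Notation.** Images are locally bounded Borel functions on $\mathbb R^2$. As in the theory of [BYHW22], we work in the continuum. The unit of length is the finest scale of the texture, which we call a pixel. We write $Q(p,r)=p+[-r,r]^2$, $\operatorname{avg}_B f$ for the mean of $f$ over $B$, and $\operatorname{Lip}$ for the Euclidean Lipschitz constant. Positive constants $c,C$ may change from line to line. They depend only on the parameters declared fixed: $H$, the kernel $\kappa$ of Section 4.1, and $D$ or $K$ where these occur.

### 3.1 Problem Formulation

The motif $x$ is known. The unknown displacement $u_\star$ belongs to
$$\mathcal D(\varepsilon,\Delta)=\{u:\mathbb R^2\to\mathbb R^2\ :\ \operatorname{Lip}(u)\le\varepsilon,\ \sup|u|\le\Delta\}.$$
We observe a scene $y$ satisfying
$$y\circ(\mathrm{id}+u_\star)=x+z .$$
The *clutter* $z$ collects background, occlusion, noise and interpolation error. A motif supported on $\Omega$ and placed on an arbitrary background corresponds to $z$ being arbitrary outside $\Omega$. The task is to estimate $u_\star$.

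### 3.2 Computational Primitive: Pooled Matching Costs

Let $G(a)=(1-a_1^2)_+(1-a_2^2)_+$. For an integer $m\ge5$, let $g_s$ be the probability density proportional to $G(\cdot/s)^m$. At level $j$, with scale $s=2^j$, we pool an image $f$ in one of two ways:
$$S_jf=s^{-H}\,g_s*f\quad\text{(average pooling, with }m=5),$$
$$S_jf=\log\big(g_s*e^{\gamma_jf}\big)\quad\text{(log-sum-exp pooling)}.$$
The factor $s^{-H}$ is a normalization and does not affect the network.

Let $R$ and $P$ be powers of two. The *nodes* of level $j$ are the points of $\rho_j\mathbb Z^2$, where $\rho_j=P2^j$. A node $\nu$ has the sample set $W_j(\nu)=Q(\nu,Rs)\cap(s/R)\mathbb Z^2$ and the cost
$$\sum_{q\in W_j(\nu)}r_j(u,q)^2,\qquad r_j(u,q)=S_j\big(y\circ(\mathrm{id}+u)\big)(q)-S_jx(q).\tag{1}$$
With average pooling, this is a windowed and subsampled form of the registration cost in [BYHW22], with a compactly supported filter in place of the Gaussian.

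### 3.3 The Unrolled Network

Start from $u_{J+1}=0$. For $j=J,\dots,0$, take one linearized least-squares step on (1) at each node:
$$v=\operatorname*{argmin}_{v\in\mathbb R^2}\sum_{q\in W_j(\nu)}\big(r_j(u_{j+1},q)-\nabla S_jx(q)\cdot v\big)^2,\qquad u_j(\nu)=u_{j+1}(\nu)-\operatorname{clip}_{2^j}(v).\tag{2}$$
Here $\operatorname{clip}_s$ projects onto the disc of radius $s$, and ties are resolved by least norm. Extend $u_j$ from the nodes by bilinear interpolation. The output is $u_0$.

The map from residuals to $v$ is linear, with weights determined by the motif. A layer therefore consists of a warp, a convolution, pointwise maps, a local weighted sum and an upsampling. These are a constant number of the convolution-like operations counted in [BYHW22].

**Hyperparameters.** Given $\Delta\ge3$ and a failure probability $\beta\in(0,1)$, choose an integer
$$\Lambda\ge\Lambda_0+\log(\beta^{-1}\log\Delta),$$
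where $\Lambda_0$ is a large constant. Let $R$ be the least power of two with $R\ge\Lambda^{22}$. Given $\varepsilon\le R^{-12}$, choose $P$ so that $\delta:=\varepsilon P$ lies in $(R^{-5}/2,R^{-5}]$. Let $J$ be the least integer with $\delta2^{J+1}\ge\Delta$. Then
$$P\ge R+3,\qquad 2^J<2R^5\Delta,\qquad \rho_J<\Delta/\varepsilon .\tag{3}$$
For fixed $\beta$ and the smallest $\Lambda$, the parameter $R$ grows like a power of $\log\log\Delta$, and the depth is $(1+o(1))\log_2\Delta$.

## 4 Guaranteed, Efficient Registration of Textured Motifs

### 4.1 Texture Model

Fix a smooth, nonnegative, radial kernel $\kappa$ supported in the disc of radius $1/2$, with $\|\kappa\|_2=1$. Let $X_0,X_1,\dots$ be convolutions of $\kappa$ with independent white noises. For a fixed $H<1$, set
$$x=\sum_{i=0}^{I}2^{iH}x_i,\qquad x_i(p)=X_i(2^{-i}p).$$
We call $x_i$ the $i$th *octave*. We assume $2^I\ge\Delta$, and $I\ge J$ whenever the network is used. No bound depends on $I$.

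For $H>-1$, the power spectrum of $x$ is comparable to $|\xi|^{-2-2H}$ on $2^{-I}\le|\xi|\le1$. For $H<-1$ it is comparable to a constant there, as for white noise. For $r\ge3$, define
$$\omega(r)=\begin{cases}r^H&H>0,\\ \sqrt{\log r}&H=0,\\ 1&H<0,\end{cases}\qquad\qquad \varepsilon_H(r)=\frac{r^H}{\omega(r)}.$$
Thus $r^H$ is the contrast at scale $r$, and $\omega(r)$ is the total contrast at all finer scales.

### 4.2 Average Pooling

**Theorem 4.1 (Recovery).** *Let $-1<H<1$ and $\varepsilon\le R^{-18}\varepsilon_H(\Delta)$. For each $p\in\mathbb R^2$, the following holds with probability at least $1-\beta$ over $x$. For every $u_\star\in\mathcal D(\varepsilon,\Delta)$ and every clutter satisfying*
$$\operatorname{avg}_{Q(p,r)}|z|\le\varepsilon^3\qquad(0<r\le4\Delta/\varepsilon),\tag{4}$$
*the network with average pooling achieves $|u_0(p)-u_\star(p)|\le3R^{-5}$.*

The good event depends only on the texture. By Markov's inequality, with probability $1-\sqrt\beta$ it holds on all but a fraction $\sqrt\beta$ of any given bounded region $\Omega$.

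Condition (4) places no restriction on the background outside $Q(p,4\Delta/\varepsilon)$. It also allows occluders. By the Hardy–Littlewood maximal inequality, the points with $Q(p,4\Delta/\varepsilon)\subset\Omega$ that violate (4) have total area at most $C\varepsilon^{-3}\int_\Omega|z|$.

### 4.3 Sharpness of the Threshold

A deformation changes areas by factors $1\pm O(\varepsilon)$. By enlarging bright details and shrinking dark ones, it might change a local mean at scale $\ell$ by as much as $\varepsilon\,\omega(\ell)$. This exceeds the contrast $\ell^H$ once $\varepsilon>\varepsilon_H(\ell)$. The next theorem shows that such changes can be realized, and controlled exactly.

**Theorem 4.2 (Forging a pyramid).** *Fix $-1<H\le0$ and $D\in\mathbb N$. Let $3\le\ell\le\Delta/2$, let $\mathcal B$ be a finite nonempty family of cells of the grid $\ell\mathbb Z^2$, and put $t=1+\log\frac{|\mathcal B|\Delta}{\beta\ell}$. Suppose that, for a sufficiently large constant $C$,*
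$$Ct^8\varepsilon_H(\ell)\le\varepsilon\le1/2 .$$
*With probability at least $1-\beta$ there is $u_\star\in\mathcal D(\varepsilon,\Delta)$, with $|u_\star|\ge\Delta/2$ everywhere, whose clutter-free scene $y=x\circ(\mathrm{id}+u_\star)^{-1}$ satisfies*
$$\int_By\,\psi=\int_Bx\,\psi$$
*for every $B\in\mathcal B$ and every polynomial $\psi$ of degree at most $D$ in each variable.*

Any filter that is supported on these cells, and is such a polynomial on each, responds identically to $x$ and $y$. This includes the coarse levels of box and B-spline pyramids. At those levels the identity is a global minimizer with zero cost, although it misplaces every point by at least $\Delta/2$. A descent method started there does not move, whatever its step sizes, preconditioners or iteration counts.

**Corollary 4.3.** *Let $-1<H\le0$ and $R^2\varepsilon_H(\Delta)\le\varepsilon\le R^{-12}$. For each $p$, with probability at least $1-\beta$ there is $u_\star\in\mathcal D(\varepsilon,\Delta)$ for which the network with average pooling has error at least $\Delta/4$ at $p$, even with $z=0$.*

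### 4.4 Log-Sum-Exp Pooling

The forgery relies on cancellation: a local mean is much smaller than the values being averaged. After exponentiation all values are positive, so small changes of area cause only small relative changes of the mean.

**Theorem 4.4 (Recovery beyond the threshold).** *Let $H\le0$ and $\varepsilon\le R^{-12}$. Use log-sum-exp pooling with $m=\Lambda^5$ and*
$$\gamma_j=1\quad\text{if }H=0,\qquad \gamma_j=\Lambda^3\sqrt{\frac{4\log 2^j+\Lambda}{\operatorname{Var}x(0)}}\quad\text{if }H<0.$$
*For each $p$, the following holds with probability at least $1-\beta$ over $x$. For every $u_\star\in\mathcal D(\varepsilon,\Delta)$ and every clutter with $|z|\le\varepsilon/\sqrt{\log\Delta}$ on $Q(p,4\Delta/\varepsilon)$, the network achieves $|u_0(p)-u_\star(p)|\le3R^{-5}$.*

The theorem includes white textures, and it applies to the forged scenes of Corollary 4.3.

### 4.5 Global Invariance and the Exponential Gain

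The basin found above is a ball in the Lipschitz norm whose radius is almost independent of the resolution. Large deformations can therefore be reached from few initializations.

Fix $K\ge1$ and let $\Omega=[0,n]^2$, with $2^I\ge n$. Take $\Lambda=\lceil\Lambda_0+2\log\log n\rceil$ and $\varepsilon=R^{-18}$. Let $\mathcal T$ consist of the maps $\tau=\Theta\circ(\mathrm{id}+u)$ such that:

- $\Theta$ is a $C^2$ diffeomorphism of the plane with $\|\nabla\Theta\|,\|\nabla(\Theta^{-1})\|\le K$, $\|\nabla^2\Theta\|\le K/n$ and $|\Theta(0)|\le Kn$;
- $u(0)=0$ and $\operatorname{Lip}(u)\le\varepsilon^2$.

A *run from $\Theta'$* applies the network to $y\circ\Theta'$ and returns $\Theta'\circ(\mathrm{id}+u_0)$. We use average pooling if $H>0$ and log-sum-exp pooling otherwise.

**Corollary 4.5 (Optimization versus sampling).** *Fix $H<1$ and let $n\to\infty$.*

1. *There is a set of $\exp((\log\log n)^{O(1)})=n^{o(1)}$ initializations such that the following holds with probability $1-o(1)$. For every $\tau\in\mathcal T$ and every scene with $y\circ\tau=x$ on $\Omega$ and arbitrary content elsewhere, one of the runs returns a map within one pixel of $\tau$ on a fraction $1-o(1)$ of $\Omega$. Each run has $O(\log n)$ layers.*
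2. *Suppose a list of maps, chosen without seeing the scene, contains for each $\tau\in\mathcal T$ a map within one pixel of $\tau$ on $90\%$ of $\Omega$. Then it has at least $\exp(n^{2-o(1)})$ entries.*

## 5 Discussion

For these textures, optimization removes the exponential dependence on the dimension of the deformation family, and the spectrum determines which pooling it needs. Several questions remain.

**Constants and other textures.** We have not optimized the powers of $\Lambda$, and the results are asymptotic. Removing the $\log\log$ factors would require the network to recover from rare patches that lack texture at some scale. Appendix A is deterministic, so other image models can be treated by verifying its conditions.

**Occlusion.** Average pooling tolerates clutter of small mass on the motif, whereas Theorem 4.4 requires small amplitude there. We do not know a pooling operator that has both the basin of Theorem 4.4 and the clutter tolerance of Theorem 4.1.

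**Scope of the lower bound.** Theorem 4.2 concerns linear pyramids and a deformation adapted to the texture. It does not limit all algorithms, as Theorem 4.4 shows. The threshold for deformations chosen independently of the texture remains open.

## Appendix A: Deterministic Analysis of the Network

### A.1 Induction over Scales

A node $\nu$ of level $j$ is *relevant to $p$* if $\nu\in Q(p,3\rho_j)$. There are at most 49 such nodes per level. For a given node, write
$$s=2^j,\qquad S=S_j,\qquad W=W_j(\nu),\qquad N=Q(\nu,(R+3)s).$$
By (3), a relevant node has $N\subset Q(p,4\rho_j)\subset Q(p,4\Delta/\varepsilon)$.

Call the node *regular* if the following conditions hold.

- **(R1)** $|\nabla Sx|\le R/s$ and $\|\nabla^2Sx\|\le R/s^2$ on $Q(\nu,(R+1)s)$.
- **(R2)** For each unit vector $v$, some $q\in W$ has $|v\cdot\nabla Sx(q)|\ge1/(Rs)$.
- **(R3)** If $q\in W$, and $\varphi:\mathbb R^2\to\mathbb R^2$ satisfies $\operatorname{Lip}(\varphi-\mathrm{id})\le7\varepsilon$ and $|\varphi(q)-q|\le s$, then
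$$\big|S\big((x+z)\circ\varphi\big)(q)-Sx(\varphi(q))\big|\le R^{-9}.$$

**Proposition A.1.** *Let $R\ge2^{10}$, $\varepsilon\le R^{-12}$ and $u_\star\in\mathcal D(\varepsilon,\Delta)$. If all nodes of levels $0,\dots,J$ relevant to $p$ are regular, then $|u_0(p)-u_\star(p)|\le3\delta\le 3R^{-5}$.*

*Proof.* We show by downward induction that
$$|u_j(\nu)-u_\star(\nu)|\le\delta2^j=\varepsilon\rho_j\quad\text{at every relevant node of level }j.\tag{5}$$
This holds for $j=J+1$ by the choice of $J$.

Under (5), the values of $u_j$ at adjacent relevant nodes differ by at most $3\varepsilon\rho_j$. Every point of $Q(p,2\rho_j)$ lies in a grid cell whose corners are relevant. Bilinear interpolation therefore gives
$$|u_j-u_\star|\le3\delta2^j\quad\text{and}\quad\operatorname{Lip}(u_j)\le5\varepsilon\qquad\text{on }Q(p,2\rho_j).\tag{6}$$
In particular, the Lipschitz constant does not accumulate over the levels. The case $j=0$ of (6) is the proposition.

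Assume (5) at level $j+1$. Put
$$u=u_{j+1},\qquad \varphi=(\mathrm{id}+u_\star)^{-1}\circ(\mathrm{id}+u),\qquad e=\varphi-\mathrm{id}.$$
Then $y\circ(\mathrm{id}+u)=(x+z)\circ\varphi$ and $e(q)=u(q)-u_\star(q+e(q))$. On $Q(p,4\rho_j)=Q(p,2\rho_{j+1})$, this identity and (6) give
$$|e|\le7\delta s,\qquad \operatorname{Lip}(e)\le7\varepsilon,\qquad |e-(u-u_\star)|\le7\varepsilon\delta s.\tag{7}$$

Let $\nu$ be a relevant node of level $j$, and let $q\in W$. The residual at $q$ depends only on the restriction of $\varphi$ to $Q(q,s)$. Composing $e$ with the projection onto that square extends this restriction without increasing the Lipschitz constant, so (R3) applies. By Taylor's theorem, (R1) and (7),
$$|r_j(u,q)-\nabla Sx(q)\cdot e(\nu)|\le R^{-9}+25R\delta^2+10R^2\varepsilon .$$
The last term accounts for replacing $e(q)$ by $e(\nu)$.

The least-squares problem in (2) has at most $(3R^2)^2$ rows. By (R2), its least singular value is at least $1/(Rs)$. Hence
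$$|v-e(\nu)|\le3R^3s\,(R^{-9}+25R\delta^2+10R^2\varepsilon)\le\Big(\frac6R+\frac{75}R+\frac{60}{R^2}\Big)\delta s\le\frac{\delta s}2 .$$
Thus $|v|\le8\delta s\le s$, and the clipping is inactive. The last bound in (7) now gives $|u(\nu)-v-u_\star(\nu)|\le\delta s$, which is (5). ∎

### A.2 Commuting Pooling with a Deformation

Let $\operatorname{Lip}(\varphi-\mathrm{id})\le\eta\le1/50$, and write $\bar q=\varphi(q)$. Define
$$a(p')=\frac{q-\varphi^{-1}(p')}s,\qquad \bar a(p')=\frac{\bar q-p'}s,\qquad \mathcal J=|\det\nabla(\varphi^{-1})|.$$
A change of variables gives
$$g_s*(f\circ\varphi)(q)=s^{-2}\!\int g_1(a)\,\mathcal J f,\qquad g_s*f(\bar q)=s^{-2}\!\int g_1(\bar a)\,f .\tag{8}$$
We have $|\mathcal J-1|\le3\eta$ almost everywhere, and $|a-\bar a|\le\eta|a|$. Consequently both integrands vanish outside $Q(\bar q,2s)$, and $|G(a)-G(\bar a)|\le6\eta$ everywhere.

**Lemma A.2 (Average pooling).** *For $m=5$ and every constant $f_0$,*
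$$|g_s*(f\circ\varphi)(q)-g_s*f(\bar q)|\le C\eta\operatorname{avg}_{Q(\bar q,2s)}|f-f_0|.$$

*Proof.* Subtracting $f_0$ from $f$ does not change the left side. Apply (8) and the bound $|g_1(a)\mathcal J-g_1(\bar a)|\le C\eta$. ∎

**Lemma A.3 (Log-sum-exp pooling).** *Let $Sf=\log(g_s*e^{\gamma f})$, and let $\mu$ be the measure with density $e^{\gamma x}$. Suppose that*
$$\mu(Q(\bar q,2s))\le2^m\mu(Q(\bar q,s/2)).\tag{9}$$
*Then*
$$|S(x\circ\varphi)(q)-Sx(\bar q)|\le Cm\eta,\qquad|\nabla Sx(\bar q)|\le\frac{Cm}s,\qquad\|\nabla^2Sx(\bar q)\|\le\frac{Cm^2}{s^2}.$$

*Proof.* Let $\|\cdot\|$ denote the norm of $L^m(\mu)$ on $Q(\bar q,2s)$. Since $G\ge9/16$ on $Q(0,1/2)$, condition (9) gives $\|1\|\le4\|G(\bar a)\|$. By Minkowski's inequality,
$$\big|\,\|G(a)\|-\|G(\bar a)\|\,\big|\le6\eta\|1\|\le24\eta\|G(\bar a)\|.$$
Taking $m$th powers and logarithms, and using (8), proves the first bound.

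For $i=1,2$, the derivatives of $G^m$ of order $i$ are bounded by $Cm^iG^{m-i}$. Hölder's inequality gives
$$\int G(\bar a)^{m-i}d\mu\le\|G(\bar a)\|^{m-i}\|1\|^i\le4^i\int G(\bar a)^md\mu.$$
Differentiating the logarithm proves the other two bounds. ∎

The bounds in Lemma A.3 do not involve the contrast of $x$, and they depend only logarithmically on the doubling ratio in (9).

## Appendix B: Proofs of Theorems 4.1 and 4.4

Fix a relevant node. Call an event *likely* if it fails with probability at most $R^Ce^{-3\Lambda}$. An intersection of $R^C$ likely events is likely.

We will find a likely event, depending only on $x$, on which the node is regular for all admissible clutter. For large $\Lambda_0$ it fails with probability at most $e^{-2\Lambda}$. There are at most $49(J+1)\le C\log\Delta\log R$ relevant nodes, and $e^{-\Lambda}\le\beta/\log\Delta$. Both theorems then follow from a union bound and Proposition A.1. Throughout, $\log s\le e^\Lambda$ by (3).

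### B.1 Gaussian Preliminaries

We use three standard inequalities, in which $t\ge1$.

- **Seminorms** [LT91, Ch. 3]. A seminorm of a centered Gaussian field exceeds $C\sqrt t$ times its root mean square with probability at most $e^{-t}$.
- **Quadratic forms** [LT91, Ch. 3]. A quadratic form in a Gaussian field deviates from its mean by more than $Ct$ standard deviations with probability at most $e^{-t}$.
- **Nazarov's inequality** [Naz03, CCK17]. Let $Z_1,\dots,Z_M$ be jointly Gaussian, with arbitrary means and variances at least $\sigma_0^2$. Then $\max_iZ_i$ lies in a given interval of length $b$ with probability at most $b(\sqrt{2\log M}+2)/\sigma_0$.

The octave $x_i$ has unit variance and satisfies $\mathbb E|\nabla x_i|^2\le C4^{-i}$. Its restrictions to sets at mutual distance at least $2^i$ are independent. Suppose $f$ is supported in a square of side at most $2s$, and $|f|\le Cs^{-2}$. These facts give
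$$\operatorname{Var}\!\int fx_i\le C\min(1,4^i/s^2),\qquad\text{and}\qquad\operatorname{Var}\!\int fx_i\le Cs^2/4^i\ \text{ if }\int f=0.\tag{10}$$
For $|p'-p''|\le r$ and $r\ge3$, they also give
$$\mathbb E|x(p')-x(p'')|^2\le C\sum_i4^{iH}\min(1,r^2/4^i)\le C\omega(r)^2.\tag{11}$$

### B.2 A Criterion for Nondegeneracy

In each case we will prove the following stronger form of (R1):
$$s|\nabla Sx|+s^2\|\nabla^2Sx\|\le\sqrt R\quad\text{on }Q(\nu,(R+1)s).\tag{12}$$

**Lemma B.1.** *Let $\tilde S(q)$ be a function of the restriction of $x$ to $Q(q,s)$, and let $b$ be bounded below by a positive constant. Suppose that, conditionally on the octaves $i>j$, each $\tilde S(q)$ lies in any given interval of length $2b$ with probability at most $1/2$. Suppose also that it is likely that (12) holds and that $Sx-\tilde S$ has oscillation at most $b/2$ on $Q(\nu,Rs)$. Then (R2) is likely.*

*Proof.* Take a $1/R$-net of at most $7R$ unit vectors. For $v$ in the net, consider the pairs $q_l$ and $q_l+6sv$, where $q_l=\nu+(20ls,0)$ and $0\le l\le R/40$.

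The squares $Q(\cdot,s)$ around all these points are more than $s$ apart. The corresponding values of $\tilde S$ are therefore conditionally independent. Except with probability $7R\,2^{-R/40}$, every $v$ in the net has a pair on which $\tilde S$ differs by at least $b$.

On that pair $Sx$ differs by at least $b/2$, so $|v\cdot\nabla Sx|\ge b/(12s)$ somewhere on the segment joining the two points. By (12), moving to the nearest point of $W$ costs at most $R^{-1/2}/s$, and so does changing $v$ by $1/R$. For large $R$ we have $b/12-2R^{-1/2}\ge1/R$. ∎

For average pooling, and for log-sum-exp pooling with $H=0$, the anticoncentration hypothesis holds with $\tilde S=Sx$. To see this, let $Z$ be the standard normal coefficient of the white noise of $X_j$ along $\frac14\mathbf 1_{Q(q/s,2)}$. On $Q(q,s)$, this component of $x_j$ equals the constant $c_0Z$, where $c_0=\frac14\int\kappa>0$. Hence $Sx(q)$ is $c_0Z$ plus a term independent of $Z$, and we may take $b=c_0/2$. In these two cases it remains only to prove (12) and (R3).

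### B.3 Proof of Theorem 4.1

The derivatives of $g_s$ of orders one to four have mean zero. Since $-1<H<1$, summing (10) over the octaves gives
$$\operatorname{Var}\big(s^{|\alpha|}\partial^\alpha Sx(q)\big)\le C\qquad(1\le|\alpha|\le4).$$
By the embedding $W^{2,2}\subset L^\infty$, the supremum of the left side of (12) over a square of side $s$ has bounded mean square. The seminorm inequality and a union bound show that this left side is likely at most $C\sqrt\Lambda$ throughout the window. This proves (12).

By (11) and the seminorm inequality, it is likely that
$$\operatorname{avg}_N|x-x(\nu)|\le C\sqrt\Lambda\,\omega(2Rs).$$
In all three ranges of $H$, (3) gives $s^{-H}\omega(2Rs)\le2R^5/\varepsilon_H(\Delta)$. For $q$ and $\varphi$ as in (R3), we have $Q(\bar q,2s)\subset N$. Lemma A.2 therefore yields
$$|S(x\circ\varphi)(q)-Sx(\bar q)|\le C\varepsilon R^2\sqrt\Lambda\,s^{-H}\omega(2Rs)\le\frac{R^8\varepsilon}{\varepsilon_H(\Delta)}\le R^{-10}.$$
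For the clutter, use (8) and condition (4) with $r=4\rho_j$:
$$|S(z\circ\varphi)(q)|\le Cs^{-H-2}\int_N|z|\le Cs^{-H}P^2\varepsilon^3\le Cs^{-H}\varepsilon\le R^{-10}.$$
Adding the two bounds proves (R3). ∎

### B.4 Proof of Theorem 4.4

Partition $N$ into *tiles* of side $s/2$, and let $\mu$ have density $e^{\gamma_jx}$. We will show that it is likely that
$$\mu(N)\le2^m\mu(T)\quad\text{for every tile }T.\tag{13}$$

For $\bar q\in Q(\nu,(R+1)s)$, the square $Q(\bar q,s/2)$ contains a tile, so (13) implies (9). Lemma A.3 then gives (12), because $Cm^2\le\Lambda^{11}\le\sqrt R$. It also gives (R3). Indeed, the clutter changes the pooled value by at most $\gamma_j\sup_N|z|$, and $\gamma_j\le R\sqrt{\log\Delta}$. The total error is thus at most $Cm\varepsilon+R\varepsilon\le R^{-9}$.

It remains to prove (13) in both cases, and (R2) when $H<0$.

**Proof of (13) for $H=0$.** Write $x=x^-+x^+$, where $x^-$ contains the octaves with $2^i\le s/R$.

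There are $O(\log R)$ octaves with $s/R<2^i\le Rs$, and each is likely bounded by $C\sqrt\Lambda$ on $N$. For $2^i>Rs$, the oscillation of $x_i$ on $N$ has root mean square at most $CRs/2^i$, and these bounds have a bounded sum. Hence $x^+$ likely has oscillation at most $C\Lambda$ on $N$. If $s<R$, then $x^-=0$ and (13) follows.

Otherwise, partition $N$ into squares $B$ of side $s/R$, and put
$$Z_B=\frac{\operatorname{avg}_Be^{x^-}}{\mathbb Ee^{x^-(0)}}.$$
The covariance of $x^-$ at distance $r$ is at most $1+\log_2^+(s/(Rr))$. Since $1/\log2<2$, its exponential is integrable, and we obtain $\mathbb EZ_B=1$ and $\mathbb EZ_B^2\le C$. The Paley–Zygmund inequality gives $\mathbb P(Z_B\ge1/2)\ge c$.

Each tile contains $(R/4)^2$ squares whose variables $Z_B$ are independent. So it is likely that every tile contains a square with $Z_B\ge1/2$. By Markov's inequality, it is also likely that $\sum_BZ_B\le e^{4\Lambda}$. Therefore $\mu(N)/\mu(T)\le e^{C\Lambda}\le2^m$.

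**Proof of (13) for $H<0$.** Put $\sigma^2=\operatorname{Var}x(0)\in[1,C]$, and define
$$\vartheta^2=4\log s+\Lambda\le5e^\Lambda,\qquad Y=\vartheta(x/\sigma-\vartheta).$$
The density of $\mu$ is proportional to $e^{\Lambda^3Y}$. We claim that the following bounds are likely:
$$\int_Ne^Y\le e^{4\Lambda},\qquad\sup_N|\nabla Y|\le e^{2\Lambda},\qquad\sup_NY\le C\Lambda,\qquad\min_T\max_TY\ge-C\Lambda.\tag{14}$$

The first follows from $\mathbb Ee^Y=e^{-\vartheta^2/2}\le s^{-2}$ and Markov's inequality. For the second, apply the seminorm inequality on unit squares with $t=3\Lambda+2\log s$, which gives $\sup_N|\nabla x|\le C\vartheta$. The third follows from the first two, by integrating over the part of $N$ within distance $e^{-2\Lambda}$ of a maximizer.

For the fourth, fix a tile and a large constant $A$. If $\vartheta^2\le A\Lambda$, it is likely that $Y\ge-C\Lambda$ at the center of the tile. Suppose instead that $\vartheta^2>A\Lambda$. Let $\ell_0\le2e^{\Lambda/|H|}$ be the least power of two with $\ell_0^H\le e^{-\Lambda}$. For large $A$ we have $s\ge4\ell_0$.

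Let $x^-$ now be the part of $x$ formed by the octaves with $2^i\le\ell_0$, and let $\sigma_-^2$ be its variance. Then $\sigma^2-\sigma_-^2\le Ce^{-2\Lambda}$. The tile contains $(s/2\ell_0)^2$ points at which the values of $x^-/\sigma_-$ are independent standard normals.

Put $t_0=\vartheta-A\Lambda/\vartheta>0$, so that $t_0^2\le\vartheta^2-A\Lambda$. The expected number of these values exceeding $t_0$ is at least
$$c\,\frac{s^2}{\ell_0^2}\,\frac{e^{-t_0^2/2}}{\vartheta}\ge\frac{c\,e^{(A-1)\Lambda/2}}{\vartheta\ell_0^2}\ge3\Lambda$$
for large $A$. So it is likely that one of them exceeds $t_0$. At the first such point, the independent remainder $x-x^-$ is likely at least $-C\sqrt\Lambda e^{-\Lambda}$. There $Y\ge-A\Lambda-1$, which completes the proof of (14).

The first and third bounds of (14) give $\int_Ne^{\Lambda^3Y}\le e^{C\Lambda^4}$. The second and fourth give $\int_Te^{\Lambda^3Y}\ge e^{-C\Lambda^4}$. Since $m=\Lambda^5$, (13) follows.

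**Proof of (R2) for $H<0$.** For $q\in Q(\nu,Rs)$, define on the interior of $Q(q,s)$
$$V(p')=\Lambda^3Y(p')+m\log G\big((q-p')/s\big),\qquad V_*=\max V.$$
Up to a constant independent of $q$, we have $Sx(q)=\log\int e^V$. Let $\tilde S(q)$ be the maximum of $V$ over the points of $e^{-3\Lambda}\mathbb Z^2$ in its domain.

Assume (14). Since $Q(q,s/2)$ contains a tile,
$$V_*\ge-C\Lambda^4+m\log(9/16)\ge-m.$$
Since $\Lambda^3Y\le C\Lambda^4\le m$, it follows that $G\ge e^{-2}$ at a maximizer. Hence $|\nabla V|\le e^{3\Lambda}$ within distance $1/100$ of that point, and
$$V_*-1\le\tilde S(q)\le V_*,\qquad\int e^{V-V_*}\ge e^{-1-6\Lambda}.$$
In the other direction, $V-V_*\le0$ and $\log G\le0$ give
$$\int e^{V-V_*}\le\int e^{(V-V_*)/\Lambda^3}\le e^{m/\Lambda^3}\int_Ne^Y\le e^{\Lambda^2+4\Lambda}.$$
Thus $Sx-\tilde S$ has oscillation at most $4\Lambda^2$ on $Q(\nu,Rs)$.

Now condition only on the octaves $i>j$. Then $\tilde S(q)$ is a maximum of at most $(3se^{3\Lambda})^2$ jointly Gaussian variables, each with standard deviation at least $\gamma_j=\Lambda^3\vartheta/\sigma$. By Nazarov's inequality, it lies in an interval of length $2b$ with probability at most $Cb/\Lambda^3$. Lemma B.1 applies with $b=c\Lambda^3\ge8\Lambda^2$. ∎

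## Appendix C: Proofs of Theorem 4.2 and Corollary 4.3

### C.1 Proof of Theorem 4.2

We translate the texture by $b=(3\Delta/4,0)$, and then restore the moments on each cell by a deformation of that cell.

Fix $B\in\mathcal B$ and write $\omega=\omega(\ell)$. All $L^r$ norms below use the normalized measure on $B$. Let $\mathcal P$ be the space of polynomials in the theorem, with the $L^2$ norm. A unit vector $\psi\in\mathcal P$ satisfies $|\nabla^i\psi|\le C\ell^{-i}$ on $B$ for $i=0,1,2$.

Let $\chi$ be $G$ rescaled to $B$, so that $\chi$ vanishes on $\partial B$. Let $x'$ be $x(\cdot-b)$ minus its value at the center of $B$. The moments to be restored form the linear functional
$$\theta_0(\psi)=\operatorname{avg}_B\big[(x-x(\cdot-b))\psi\big].$$

**Step 1: a displacement correlated with the texture.** Put $\zeta_i(p)=(\partial_1X_i)(2^{-i}(p-b))$, so that $\partial_1x'=\sum_i2^{i(H-1)}\zeta_i$. Let $L=1$ if $H<0$, and $L=\lceil\frac12\log_2\ell\rceil$ if $H=0$. Define
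$$h=L^{-1/2}\sum_{0\le j<L}2^j\zeta_j .$$
We claim that, with probability at least $1-e^{-t}$,
$$\|x'\|_2\le Ct\omega,\qquad|\theta_0|\le Ct\ell^H,\qquad\|\nabla h\|_4+\ell^{-1}\|h\|_4\le Ct,\tag{15}$$
$$\operatorname{avg}_B\big[\chi\psi^2h\,\partial_1x'\big]\ge c\,\omega\quad\text{for every unit }\psi\in\mathcal P.\tag{16}$$

Each bound in (15) follows from the seminorm inequality. The first uses (11). The third uses the pointwise bounds $\mathbb E|\nabla h|^2\le C$ and $\mathbb Eh^2\le C\ell^2$. For the second, (10) and the gradient bound on $x_i$ give
$$\operatorname{Var}\theta_0(\psi)\le C\sum_i4^{iH}\min(4^i/\ell^2,\,1,\,\Delta^2/4^i)\le C\ell^{2H}\big(1+\log(\Delta/\ell)\big)\le Ct\ell^{2H}.$$

For (16), note that $\mathbb E[h\,\partial_1x']=\sqrt L\,\mathbb E\zeta_0^2\ge c\omega$ and $\operatorname{avg}_B\chi\psi^2\ge c$. It remains to control fluctuations.

The covariance function of $\zeta_i\zeta_j$ is bounded and vanishes beyond distance $2^{\min(i,j)}$. For any deterministic $f$ with $|f|\le C$, the standard deviation of $\operatorname{avg}_B[fh\,\partial_1x']$ is therefore at most
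$$C\sum_{j<L}\sum_{i\ge0}2^{j-i}\,\frac{2^{\min(i,j)}}{\ell}\le\frac{CL2^L}{\ell}\le C\ell^{-1/3}.$$
Apply the inequality for quadratic forms to $f=\chi\psi\psi'$, with $\psi,\psi'$ ranging over an orthonormal basis of $\mathcal P$. The fluctuation in (16) is then at most $Ct\ell^{-1/3}$. This is as small as we need, because $\ell^{-1}\le\varepsilon_H(\ell)\le1/(Ct^8)$ by hypothesis. The claim follows.

Since $|\mathcal B|e^{-t}\le\beta$, we may assume (15) and (16) on every cell.

**Step 2: the linearized problem.** Let $\operatorname{Lip}_0(B)$ be the space of real Lipschitz functions on $B$ that vanish on $\partial B$. Define $\mathcal L:\operatorname{Lip}_0(B)\to\mathcal P^*$ by
$$\mathcal Lw(\psi)=\operatorname{avg}_B\big[x'\,\partial_1(w\psi)\big]=-\operatorname{avg}_B\big[w\psi\,\partial_1x'\big].$$
Fix a unit $\psi$ and put $f=-\chi\psi h$. Then $\mathcal Lf(\psi)\ge c\omega$ and $\|\nabla f\|_4\le Ct$.

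We need a uniform bound on the gradient, and obtain it by Lipschitz truncation [AF84, DMS08]. This states that, for each $\lambda>0$, there is $f_\lambda\in\operatorname{Lip}_0(B)$ with $\operatorname{Lip}(f_\lambda)\le C\lambda$ that differs from $f$ on at most a fraction $C\lambda^{-4}\|\nabla f\|_4^4$ of $B$. (Extended by zero, $f$ is $C\lambda$-Lipschitz on the union of $B^c$ and the set where the maximal function of $|\nabla f|$ is at most $\lambda$. One extends from that union.)

The two gradients agree almost everywhere on $\{f=f_\lambda\}$. Hölder's inequality therefore gives $\|\nabla(f-f_\lambda)\|_2\le Ct^2/\lambda$. By the Cauchy–Schwarz and Poincaré inequalities,
$$|\mathcal L(f-f_\lambda)(\psi)|\le C\|x'\|_2\,\|\nabla(f-f_\lambda)\|_2\le Ct^3\omega/\lambda .$$
Taking $\lambda$ to be a large multiple of $t^3$ gives $\mathcal Lf_\lambda(\psi)\ge c\omega/2$.

The image under $\mathcal L$ of the unit ball of $\operatorname{Lip}_0(B)$ is thus a symmetric convex set whose support function is at least $c\omega/t^3$ in every direction. It contains a centered ball of comparable radius. Choosing preimages of an orthonormal basis gives a linear right inverse $\mathcal R$ of $\mathcal L$ with
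$$\operatorname{Lip}(\mathcal R\theta)\le Ct^3|\theta|/\omega.\tag{17}$$

**Step 3: exact matching.** Let $w\in\operatorname{Lip}_0(B)$ with $\operatorname{Lip}(w)\le1/2$. The map $\Phi_w(p)=p+(w(p),0)$ is a bi-Lipschitz bijection of $B$. Set
$$F(w)(\psi)=\operatorname{avg}_B\big[(x'\circ\Phi_w^{-1}-x')\psi\big]=\operatorname{avg}_B\big[x'\big((\psi\circ\Phi_w)(1+\partial_1w)-\psi\big)\big].$$
Since $|w|\le\ell\operatorname{Lip}(w)$, Taylor expansion and (15) give
$$|F(w)-\mathcal Lw|\le Ct\omega\operatorname{Lip}(w)^2.$$

Let $r=Ct\ell^H$ be the bound on $|\theta_0|$ in (15). For $|\theta|\le2r$, (17) gives $\operatorname{Lip}(\mathcal R\theta)\le Ct^4\varepsilon_H(\ell)\le\varepsilon$. Moreover,
$$|\theta_0+\theta-F(\mathcal R\theta)|\le r+Ct^7r^2/\omega\le r\big(1+Ct^8\varepsilon_H(\ell)\big)\le2r .$$
So the continuous map $\theta\mapsto\theta_0+\theta-F(\mathcal R\theta)$ preserves the ball of radius $2r$. Brouwer's theorem gives a fixed point, and the corresponding $w=\mathcal R\theta$ satisfies $F(w)=\theta_0$.

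**Step 4: gluing.** Combine the functions $w$ from all cells, and set $w=0$ elsewhere. The result is $\varepsilon$-Lipschitz, and $|w|\le\varepsilon\ell\le\Delta/4$. Define $u_\star(p)=\Phi_w(p+b)-p$. Then $u_\star\in\mathcal D(\varepsilon,\Delta)$ and $|u_\star|\ge\Delta/2$.

The scene is $y=x(\Phi_w^{-1}(\cdot)-b)$. On each cell,
$$\operatorname{avg}_B[y\psi]=\operatorname{avg}_B[x(\cdot-b)\psi]+F(w)(\psi)=\operatorname{avg}_B[x\psi].\qquad∎$$

### C.2 Proof of Corollary 4.3

The hypothesis forces $\Delta\ge R^{14}$. Let $\ell$ be the power of two in $(\Delta/32R,\Delta/16R]$. Let $\mathcal B$ consist of the cells contained in the squares $Q(\nu,(R+1)2^j)$, for relevant nodes $\nu$ at levels with $R\ell\le2^j\le2^J$.

By (3), $|\mathcal B|\le R^C$, so $t\le C\Lambda$. Also $\varepsilon_H(\ell)\le32R\,\varepsilon_H(\Delta)$. Since $R\ge\Lambda^{22}$, Theorem 4.2 applies with $D=10$.

At these levels the sample points lie in $\ell\mathbb Z^2$, and $2^j$ is a multiple of $\ell$. Each filter is therefore a polynomial of degree at most 10 in each variable on every cell. By downward induction, all residuals at relevant nodes vanish, and $u_j=0$ on $Q(p,2\rho_j)$.

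At each finer level, the supremum of $|u_j|$ on $Q(p,2\rho_j)$ grows by at most $2^j$. Hence $|u_0(p)|\le R\ell\le\Delta/16$, whereas $|u_\star(p)|\ge\Delta/2$. ∎

## Appendix D: Proof of Corollary 4.5

**Part 1.** Take $\Delta=3\varepsilon^2n$, $\beta=1/\log n$ and $\alpha=\varepsilon^2/(2K^3)$.

A bounded family of Lipschitz functions on a square has uniform $\alpha$-nets of size $\exp(C\alpha^{-2})$ [KT59]. Apply this to the rescaled gradients $\nabla\Theta$, and also discretize $\Theta(0)$. We obtain $\exp(C\varepsilon^{-4})$ admissible maps $\Theta'$ such that every admissible $\Theta$ has one with
$$|\Theta-\Theta'|\le\alpha n,\qquad\|\nabla\Theta-\nabla\Theta'\|\le\alpha\qquad\text{on }Q(0,2n).$$
These are the initializations.

On this square, $\Xi=\Theta'^{-1}\circ\Theta$ satisfies $|\Xi-\mathrm{id}|\le K\alpha n$. Since $\nabla\Xi=(\nabla\Theta'\circ\Xi)^{-1}\nabla\Theta$, it also satisfies
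$$\operatorname{Lip}(\Xi-\mathrm{id})\le K(\alpha+K^2\alpha)\le\varepsilon^2.$$
Hence $\Theta'^{-1}\circ\tau-\mathrm{id}$ is $3\varepsilon^2$-Lipschitz and bounded by $\Delta$ on $\Omega$. Composing it with the projection onto $\Omega$ gives a field $u_\star\in\mathcal D(\varepsilon,\Delta)$. For the scene $y\circ\Theta'$ and this field, the clutter vanishes on $\Omega$.

Theorem 4.1 or Theorem 4.4 now applies at every $p$ with $Q(p,12\varepsilon n)\subset\Omega$. Its good event does not depend on $\tau$, $\Theta'$ or $y$. By Markov's inequality, with probability $1-\sqrt\beta$ it holds at all but a fraction $\sqrt\beta$ of these points. At such points the run from $\Theta'$ has error at most $3KR^{-5}\le1$.

**Part 2.** Partition $\Omega$ into $d=\lfloor\varepsilon^2n/100\rfloor^2$ equal squares. Take $\Theta=\mathrm{id}$, and on each square $B$ set
$$u(p)=\big(\pm\varepsilon^2\operatorname{dist}(p,\partial B),\,0\big),$$
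with $u=0$ outside $\Omega$. This gives $2^d$ members of $\mathcal T$.

On more than $90\%$ of each square, the two choices of sign differ by at least 4 pixels. A fixed map can therefore be accurate to one pixel on $60\%$ of a square for at most one sign. If it is accurate on $90\%$ of $\Omega$, then at least $3d/4$ of the squares are each $60\%$ accurate.

Each entry of the list consequently serves at most $\sum_{i\le d/4}\binom di\le2^{0.82d}$ sign patterns. The list has at least $2^{0.18d}=\exp(n^{2-o(1)})$ entries. ∎
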